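# Optimal Wasserstein Rates for Optimization with Stochastic Dominance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic dominance constraint is meant to protect against rare bad outcomes, yet existing convergence guarantees control its violation only on average. We measure the violation by a stronger quantity, the quadratic Wasserstein distance to the set of distributions that dominate the benchmark. For concave problems with $h$ second-order constraints and bounded outcomes, we develop the *Pooled Stochastic Dominance Solver (pool-SD)*. With $n$ samples and $\widetilde O(n)$ gradient steps, its objective gap and violation are both $O(\sqrt{\log(h/\delta)/n})$ with probability $1-\delta$. The bound is dimension-free and needs no constraint qualification. Lower bounds show that the method is optimal, up to a universal constant, in every Wasserstein distance of finite order. A truncated version is optimal under heavy tails in the distances of order at least two.

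## 1 Introduction

Risk-averse decisions are often judged against a benchmark, such as a market index. Second-order stochastic dominance asks that every increasing concave utility rate the decision at least as highly as the benchmark. Dentcheva and Ruszczyński (2003) introduced it as a constraint in optimization.

Early solvers rely on linear programs whose size is quadratic in the number of scenarios (see Luedtke, 2008). Dai et al. (2023) replaced these with a stochastic gradient method, light-SD. Their main theorem bounds the gap in a penalized objective by $O(N^{-1/2}+T^{-1/2})$ after $T$ batches of size $N$. With $n=NT$ samples, this is $O(n^{-1/4})$ at best.

Their penalty is the largest excess of expected shortfall over the benchmark, across thresholds in an interval. Over the whole line, this equals the smallest *mean* of a random payment that restores dominance (Dentcheva and Yi, 2025). Even a bound of $n^{-1/2}$ on that mean allows a catastrophe of probability $n^{-1/2}$, an event that occurs about $\sqrt n$ times in the data. This raises a question:

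> *Can an efficient algorithm enforce dominance **throughout the tail**, as accurately as the samples allow?*

We show that it can. Our algorithm makes the *root mean square* of the payment $O(n^{-1/2})$, so such a catastrophe has probability $O(1/n)$. It treats the constrained problem itself, without Slater's condition. The improvement of the bound of Dai et al. from $n^{-1/4}$ to $n^{-1/2}$ follows as a corollary.

Section 2 defines the violation and gives its dual form. Sections 3.1 and 3.2 describe the primal and dual updates, and Section 3.3 states the guarantees. Section 4 discusses related work. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Optimization with Stochastic Dominance Constraints

**Second-order dominance:** Let $F_X$ be the distribution function of $X$, and let $F_2(X;\eta)=\mathbb E(\eta-X)_+$. We write $X\succeq_2Y$ if $F_2(X;\eta)\le F_2(Y;\eta)$ for all $\eta\in\mathbb R$. The problem is

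$$f^*=\max_{z\in\Omega}f(z)\quad\text{s.t.}\quad g_i(z,\xi)\succeq_2Y_i,\qquad i=1,\dots,h.\tag{1}$$

A sample is an independent draw of $(\xi,Y_1,\dots,Y_h)$, whose joint law is arbitrary and unknown.

**Assumption 1.** The set $\Omega\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. The functions $f$ and $g_i(\cdot,\xi)$ are concave. At every point of $\Omega$ we can evaluate them and obtain supergradients $\nabla f$ and $\nabla g_i$, of Euclidean norm at most $C_f$ and $C_g$.

**Assumption 2.** All $g_i(z,\xi)$ and $Y_i$ lie in $[a,b]$. We put $B=\max\{b-a,C_gD\}$.

**Violation:** For $1\le p<\infty$, define

$$\rho_p(X,Y)=\inf\{\|\zeta\|_p:\ \zeta\ge0,\ X+\zeta\succeq_2Y\},\qquad \rho_p(z)=\max_i\rho_p(g_i(z,\xi),Y_i).\tag{2}$$

The infimum is over joint laws of $X$ and $\zeta$, and we call $\zeta$ a *top-up*. Thus $\rho_p(X,Y)$ is the $p$-Wasserstein distance from the law of $X$ to the laws that dominate $Y$. Dentcheva and Yi (2025, Theorem 6) show that, for integrable variables,

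$$\rho_1(X,Y)=\sup_{\eta\in\mathbb R}\{F_2(X;\eta)-F_2(Y;\eta)\}.\tag{3}$$

For outcomes in $[0,1]$ we have $\rho_1\le\rho_2\le\sqrt{\rho_1}$. The second inequality is an equality when $Y=1$ and $X\in\{0,1\}$.

Two inequalities show what a bound on $\rho_2$ provides. Let $\mathrm{CVaR}_\alpha(Z)=\inf_t\{t+\mathbb E(Z-t)_+/\alpha\}$. For all $\alpha\in(0,1]$ and $c>0$,

$$\mathrm{CVaR}_\alpha(-X)-\mathrm{CVaR}_\alpha(-Y)\le\frac{\rho_2(X,Y)}{\sqrt\alpha},\qquad \rho_1(X+c,Y)\le\frac{\rho_2(X,Y)^2}{4c}.\tag{4}$$

The first follows from subadditivity and $\mathrm{CVaR}_\alpha(\zeta)\le\|\zeta\|_2/\sqrt\alpha$. The second follows from $(\zeta-c)_+\le\zeta^2/(4c)$.

### 2.2 Primal-Dual Formulation

Until Section 3.3, we rescale so that $D=C_f=C_g=1$ and outcomes lie in $[0,1]$.

Let $\Phi$ be the cone of functions $\phi(x)=\int_{x\wedge1}^1u(\eta)\,d\eta$ on $[0,\infty)$, where $u$ is bounded, nonnegative and nonincreasing. Each $-\phi$ is a concave utility, and $\mathbb E\phi(X)=\int_0^1uF_X$. For $X\ge0$ and $Y\in[0,1]$, dominance is equivalent to $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for all $\phi\in\Phi$.

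Define the Moreau envelope

$$Q_\tau\phi(x)=\min_{s\ge0}\Big\{\phi(x+s)+\frac{s^2}{2\tau}\Big\},$$

and let $s_\phi(x)$ be the minimizer for $\tau=1$. Write $\Delta_h$ for the probability simplex.

**Lemma 1.** *For every nonempty compact convex $K\subset\Omega$ and every $\tau>0$,*

$$\min_{z\in K}\frac{\rho_2(z)^2}{2\tau}=\sup_{\pi\in\Delta_h,\ \phi\in\Phi^h}\ \min_{z\in K}\ \sum_i\pi_i\big\{\mathbb EQ_\tau\phi_i(g_i(z,\xi))-\mathbb E\phi_i(Y_i)\big\}.\tag{5}$$

This is a variant of the duality for barycentric transport costs (Gozlan et al., 2017). Turning it into an algorithm presents two difficulties:

- **i)** The right side of (5) must be made $O(1/n)$, although the expectations in it can fluctuate by $n^{-1/2}$.
- **ii)** The value $f^*$ is unknown, and (1) need not have a Lagrange multiplier.

## 3 Pooled Stochastic Dominance Solver

### 3.1 Stochastic Approximation

Fix a target $\beta$ for the objective. At step $t$, the dual side supplies functions $\phi_{t,i}\in\Phi$ and weights $\pi_t\in\Delta_h$. After drawing one sample, we compute

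$$X_{t,i}=g_i(z_t,\xi_t),\qquad s_{t,i}=s_{\phi_{t,i}}(X_{t,i}),\qquad e_t=(\beta-f(z_t))_+,$$

and take the projected step

$$z_{t+1}=\Pi_\Omega\big(z_t+\tfrac14d_t\big),\qquad d_t=e_t\nabla f(z_t)+\sum_i\pi_{t,i}s_{t,i}\nabla g_i(z_t,\xi_t).\tag{6}$$

The squared step length is controlled by the squared top-ups, which are the quantities we want to make small. This permits a constant step size.

> **Algorithm 1: $\mathrm{Pass}(P,\beta,T)$**
>
> 1. Start from a fixed $z_1\in\Omega$ and $w_{1,i}=\lambda_i$.
> 2. For $t=1,\dots,T$: form $\phi_{t,i}$ and $\pi_t$ by (8), draw a sample from $P$, and apply (6) and (9).
> 3. Return $\bar z=\frac1T\sum_tz_t$ and the score $\Gamma$ in (10).

A small score certifies that $\bar z$ is nearly feasible and nearly meets the target. We choose the target by bisection on a single pilot sample.

> **Algorithm 2: pool-SD$(\epsilon,\delta)$**
>
> 1. Draw $N=\lceil\epsilon^{-2}\log(16h/\delta)\rceil$ samples, with empirical law $\widehat P$. Compute each $\lambda_i$ by (7).
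> 2. Set $\beta_\pm=f(z_1)\pm1$, $R=\lceil\log_2(2/\epsilon)\rceil$ and $T'=N+\lceil\epsilon^{-2}\log R\rceil$.
> 3. Repeat $R$ times: run $\mathrm{Pass}(\widehat P,\beta,T')$ with $\beta=(\beta_-+\beta_+)/2$. Set $\beta_-=\beta$ if $\Gamma\le206\epsilon^2$, and $\beta_+=\beta$ otherwise.
> 4. Run one pass over $N$ fresh samples with target $\hat\beta=\beta_--21\epsilon$. Return its average $\hat z$.

### 3.2 Dual Parametrization

Let $\widehat F_i$ be the distribution function of $Y_i$ under $\widehat P$. Each threshold $\eta\in[0,1]$ receives its own learning rate, which is larger in the tail:

$$\lambda_i(\eta)=\text{the largest integer power of two not exceeding }\frac{\epsilon}{2\sqrt{\widehat F_i(\eta)+\epsilon^2}}.\tag{7}$$

For each constraint we maintain a positive nonincreasing step function $w_{t,i}$ on $[0,1]$. Put

$$W_{t,i}=\int_0^1\frac{w_{t,i}}{\lambda_i},\qquad V_{t,i}=(1+W_{t,i})\exp\Big(\frac14\sum_{t'<t}s_{t',i}^2\Big).$$

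The dual variables are

$$\phi_{t,i}(x)=\frac1{1+W_{t,i}}\int_{x\wedge1}^1w_{t,i},\qquad \pi_{t,i}=\frac{V_{t,i}}{\sum_jV_{t,j}}.\tag{8}$$

The update compares the topped-up outcome with the benchmark:

$$w_{t+1,i}=\mathrm{Pool}(w_{t,i}m_{t,i}),\qquad m_{t,i}(\eta)=1+\lambda_i(\eta)\big(\mathbf 1\{X_{t,i}+s_{t,i}\le\eta\}-\mathbf 1\{Y_{t,i}\le\eta\}\big).\tag{9}$$

The operation Pool restores monotonicity. Whenever a piece is lower than its right neighbor, it merges the two and assigns them their mean under the measure $d\eta/\lambda_i(\eta)$.

The score of a pass is

$$\Gamma=\frac1T\Big(\log\sum_iV_{T+1,i}+\frac12\sum_te_t^2\Big).\tag{10}$$

**Practical implementation.** Store the pieces of $w_{t,i}$ in a balanced search tree with subtree integrals and deferred multipliers. Since $\lambda_i$ has $O(\log(2/\epsilon))$ pieces, (9) requires that many range multiplications and creates at most that order of new pieces. Monotonicity can fail only at the endpoints of these ranges, and each merge removes a piece. One descent of the tree finds $s_{t,i}$. The dual work therefore takes $O(\log^2T)$ amortized operations per step and constraint.

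### 3.3 Theoretical Analysis

We return to the original units. Below, $C$ denotes a universal constant, $\epsilon,\delta\in(0,1)$, and

$$n=2N=2\lceil\epsilon^{-2}\log(16h/\delta)\rceil.$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that (1) is feasible. Then pool-SD uses $n$ samples and, with probability at least $1-\delta$,*

$$f^*-f(\hat z)\le C\,C_fD\,\epsilon,\qquad \rho_2(\hat z)\le CB\epsilon.$$

*On the same event, $\rho_p(\hat z)\le CB\epsilon^{\min\{1,2/p\}}$ for every $1\le p<\infty$.*

The algorithm takes $N+RT'=\widetilde O(n)$ steps. Each step uses one evaluation of the functions and their supergradients, one projection, and $O(h(d+\log^2n))$ further amortized operations.

By (4), the single output $\hat z$ has excess CVaR of order at most $B\sqrt{\log(16h/\delta)/(\alpha n)}$ at all levels $\alpha$ simultaneously. Also, once any fixed positive amount is added to its outcome, its violation (3) is $O(1/n)$.

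*Table 1: Samples for violation $\epsilon$ when $f=0$, $h=1$ and $\delta$ is constant. In the first two rows, the last column is what $\rho_2\le\sqrt{B\rho_1}$ gives.*

| Method | $\rho_1\le\epsilon$ | $\rho_2\le\epsilon$ |
|---|---|---|
| light-SD (Dai et al., 2023) | $O(\epsilon^{-4})$ | $O(\epsilon^{-8})$ |
| Saddle-point mirror descent (Nemirovski et al., 2009) on a grid of thresholds | $\widetilde O(\epsilon^{-2})$ | $\widetilde O(\epsilon^{-4})$ |
| pool-SD | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| Lower bound | $\Omega(\epsilon^{-2})$ | $\Omega(\epsilon^{-2})$ |

For a direct comparison with Dai et al., take $h=1$. Their theorem concerns the penalized objective

$$\ell(z)=f(z)-\max_{\eta\in[a,b]}\{F_2(g(z,\xi);\eta)-F_2(Y;\eta)\}.$$

The next statement needs neither feasibility nor bounded outcomes.

**Corollary 3.** *Suppose that Assumption 1 holds and the outcomes are integrable. From $n$ samples, pool-SD applied to an auxiliary problem returns $\hat z$ such that, with probability at least $1-\delta$,*

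$$\max_\Omega\ell-\ell(\hat z)\le C\big((C_f+C_g)D+b-a\big)\epsilon.$$

The constrained problem can also be solved under a moment condition.

**Corollary 4.** *Let $2<q<\infty$. In Theorem 2, replace Assumption 2 and the bound $C_g$ by the following: a known function $M(\xi)$ bounds all $|g_i(z,\xi)|$ and $D\|\nabla g_i(z,\xi)\|$, and $\|M\|_q,\|Y_i\|_q\le B$. Then pool-SD on $n$ truncated samples achieves, with probability at least $1-\delta$,*

$$f^*-f(\hat z)\le C\,C_fD\,\epsilon,\qquad \rho_p(\hat z)\le CB\epsilon^{2/p-2/q}\quad(2\le p<q).$$

The violation bounds in Theorem 2 and Corollary 4 cannot be improved, even with unlimited computation.

**Theorem 5.** *Fix any $n,h\ge1$, $0<\delta<1/16$ and $1\le p<\infty$. Put $v=\min\{1,\log(h/\delta)/n\}$. For every algorithm that uses $n$ samples, there is a feasible instance of Theorem 2 with $d=1$, $f=0$ and $B=1$ on which*

$$\mathbb P\Big(\rho_p(\hat z)\ge\tfrac17\,v^{\min\{1/2,\,1/p\}}\Big)>\delta.$$

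*For the instances of Corollary 4, the same statement holds with exponent $1/p-1/q$.*

## 4 Related Work

**Optimization with dominance.** The closest work is Dai et al. (2023). Cen et al. (2024) build on its inner solver to find approximately undominated decisions, using $\widetilde O(\epsilon^{-2})$ batches of size $\widetilde O(\epsilon^{-2})$. Hu et al. (2012) analyze sample average approximation. These results measure error through expected shortfalls. Dentcheva and Yi (2025) study the distances (2) and give a numerical method for $p=1$. We know of no earlier dimension-free $n^{-1/2}$ guarantee for (1) in $\rho_2$.

**Risk measures and expectation constraints.** Levy et al. (2020) minimize CVaR at one prescribed level with $\widetilde O(\alpha^{-1}\epsilon^{-2})$ gradients, and prove a lower bound that matches up to logarithms. Theorem 5 uses a standard rare-event testing argument in the same spirit. Searching over the objective value is the level-set approach (Lin et al., 2020). For online problems with stochastic constraints, Yu et al. (2026) remove Slater's condition with a logarithmic factor in the violation.

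**Weak optimal transport.** Distances to convex-order cones are studied by Gozlan et al. (2017) and Alfonsi et al. (2020). Kim et al. (2024) estimate them through the ordinary 2-Wasserstein error of empirical measures. That error is of order $n^{-1/4}$ for a fair coin, so our rate needs a different argument. Fact (F4) below is a pointwise form of the convex infimum-convolution inequalities that go back to Maurey (1991).

**Online learning.** The multiplication in (9) is the Prod rule of Cesa-Bianchi et al. (2007), and pooling is due to Ayer et al. (1955). Arnold et al. (2026) use multiplicative bets over thresholds to test dominance. Our primal analysis follows the self-bounding argument for smooth losses (Srebro et al., 2010).

## 5 Conclusion

With bounded outcomes, second-order dominance constraints can be enforced in root mean square with the same order of samples as in the mean. The optimal rate in $\rho_p$ is $n^{-1/2}$ up to $p=2$ and $n^{-1/p}$ beyond it. The constants in our proofs are large, and we have not tested the algorithm numerically. We leave open the sharp heavy-tailed rates for $p<2$ and the extension to other orders of dominance.

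# Appendix

## A Details of Proofs

Sections A.1 and A.2 use the normalization of Section 2.2. Integrals without limits are over $[0,1]$, and $\mathbb E_t$ conditions on everything before the $t$-th draw. We use five elementary facts.

**(F1) Optimal top-ups.** By Jensen's inequality, replacing $\zeta$ by $\mathbb E[\zeta\mid X]$ preserves dominance and does not increase the norm. For $X,Y\in[0,1]$, we may also truncate $\zeta$ at $1$. By weak compactness in $L^2$, the value $\rho_2(X,Y)$ is then attained by a $[0,1]$-valued function of $X$.

**(F2) Triangle inequality.** We have $\rho_p(X,Z)\le\rho_p(X,Y)+\rho_p(Y,Z)$. To see this, let $U=X+\zeta\succeq_2Y$ and $Y+\zeta'\succeq_2Z$, with $\zeta'$ a function of $Y$. By Strassen (1965), integrable variables with $U\succeq_2Y$ can be coupled so that $\mathbb E[Y\mid U]\le U$. Then

$$U+\mathbb E[\zeta'\mid U]\ge\mathbb E[Y+\zeta'\mid U]\succeq_2Y+\zeta'\succeq_2Z.$$

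**(F3) Envelopes.** Extend $\phi\in\Phi$ affinely to the negative axis. Negative shifts never help, so $Q_\tau\phi$ is the usual Moreau envelope. Hence $Q_\tau\phi\in\Phi$, $Q_\tau Q_{\tau'}=Q_{\tau+\tau'}$ and $(Q_1\phi)'=-s_\phi$. For $s=s_\phi(x)$, optimality gives $s\le(1-x)_+$ and

$$\phi(y)\ge\phi(x+s)-s(y-x-s)\qquad(y\ge0).$$

Taking $y=x$ gives $\phi(x)\ge Q_1\phi(x)+s^2/2$.

**(F4) Exponential bounds.** On $[0,\infty)$ we have $e^{Q_1\phi}\le1+\phi$ and $e^{-\phi}\le1-Q_1\phi$. Indeed, convexity and $\phi(x+1)=0$ give $\phi(x+s)\le(1-s)\phi(x)$ for $s\in[0,1]$. The choice $s=\min\{\phi(x),1\}$ yields

$$Q_1\phi(x)\le s-s^2/2\le\min\{\log(1+s),\,1-e^{-s}\}.$$

**(F5) Concentration.** Suppose that $A_t$ is adapted, $c_t$ is predictable and $\mathbb E_te^{A_t}\le e^{c_t}$. Markov's inequality gives $\mathbb P(\sum_{t\le T}(A_t-c_t)>x)\le e^{-x}$.

### A.1 Proof for Lemma 1

We use the minimax theorem of Fan (1953) in the following form. A minimum over a compact convex set and a supremum over a convex set can be exchanged if the function is convex and lower semicontinuous in the first variable and concave in the second.

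The map $(z,\zeta)\mapsto\mathbb E\phi(g_i(z,\xi)+\zeta)$ is convex. Hence $\rho_2(g_i(z,\xi),Y_i)$ is convex in $z$, and it is Lipschitz by (F2). The left side of (5) therefore equals

$$\sup_{\pi\in\Delta_h}\min_{z\in K}\sum_i\pi_i\,\frac{\rho_2(g_i(z,\xi),Y_i)^2}{2\tau}.$$

Since $\Phi$ is a cone, the inner minimum equals

$$\min_{z\in K,\ 0\le\zeta_i(\xi)\le1}\ \sup_{\phi\in\Phi^h}\ \sum_i\pi_i\,\mathbb E\Big[\frac{\zeta_i^2}{2\tau}+\phi_i(g_i(z,\xi)+\zeta_i)-\phi_i(Y_i)\Big].$$

The domain of $(z,\zeta)$ is weakly compact. The expression is convex and norm-continuous in $(z,\zeta)$, hence weakly lower semicontinuous, and it is affine in $\phi$. Exchanging the two operations and minimizing over each $\zeta_i$ pointwise gives (5). ∎

### A.2 Proof for Theorem 2

Write $\kappa=N\epsilon^2\ge\log(16h/\delta)>2$.

#### From distribution functions to top-ups

**Lemma 6.** *Let $X,Y\in[0,1]$ and $A\ge0$. Suppose that every nonincreasing $u:[0,1]\to[0,1]$ satisfies*

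$$\int u(F_X-F_Y)\le A\,\big\|u\sqrt{F_Y+\epsilon^2}\big\|_\infty.$$

*Then $\rho_2(X,Y)^2\le A^2+\epsilon^2$.*

*Proof.* Fix $\phi\in\Phi$, and put $u=s_\phi$ and $U^2=\mathbb Eu(Y)^2$. By (F3), $u$ is nonincreasing with values in $[0,1]$. Thus $u(\eta)^2F_Y(\eta)\le U^2$ for every $\eta$. Using (F3) again,

$$\mathbb EQ_1\phi(X)-\mathbb E\phi(Y)\le\int u(F_X-F_Y)-\frac{U^2}2\le A\sqrt{U^2+\epsilon^2}-\frac{U^2}2\le\frac{A^2+\epsilon^2}2.$$

Apply Lemma 1 with one constraint, one decision and $\tau=1$. ∎

#### The pilot sample

**Lemma 7.** *Let $\widehat F$ be the empirical distribution function of $N$ independent draws from a distribution $F$ on $[0,1]$.*

*(a) With probability at least $1-4e^{-\kappa}$, both $\widehat F\le3(F+\epsilon^2)$ and $F\le4(\widehat F+\epsilon^2)$ hold everywhere.*

*(b) With probability at least $1-e^{-\kappa}$, we have $\int|\widehat F-F|/\sqrt{F+\epsilon^2}\le3\epsilon$.*

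*Proof.* (a) By the quantile transform, write $\widehat F=G\circ F$, where $G$ is a uniform empirical distribution function. A binomial variable $S$ satisfies $\mathbb Ee^{\pm S}\le\exp((e^{\pm1}-1)\mathbb ES)$. For integers $k\ge1$, this gives

$$\mathbb P\big(G(k\epsilon^2)\ge3k\epsilon^2\big)\le e^{-k\kappa},\qquad \mathbb P\big(G(4k\epsilon^2)\le k\epsilon^2\big)\le e^{-k\kappa},$$

the second whenever $4k\epsilon^2\le1$. Sum over $k$, and use the monotonicity of $G$ between grid points.

(b) Put $\theta=\epsilon/\sqrt{F+\epsilon^2}\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, at each threshold we have $\mathbb Ee^{\pm N\theta(\widehat F-F)}\le e^{N\theta^2F}\le e^\kappa$. By Markov's inequality, with probability at least $1-e^{-\kappa}$,

$$\int e^{N\theta|\widehat F-F|}\le2e^{2\kappa}\le e^{3\kappa}.$$

Jensen's inequality gives $\int\theta|\widehat F-F|\le3\epsilon^2$. ∎

Call $\lambda_i$ *calibrated* to a distribution function $F$ if

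$$\lambda_i^2F\le\epsilon^2\qquad\text{and}\qquad\epsilon/\lambda_i\le8\sqrt{F+\epsilon^2}.\tag{11}$$

The function (7) is nonincreasing, at most $1/2$, and calibrated to $\widehat F_i$. On the event of Lemma 7(a) for $Y_i$, it is also calibrated to $F_{Y_i}$.

Let $z^*$ solve (1), and put $Z_i=g_i(z^*,\xi)$. Hats denote quantities under $\widehat P$. Apply Lemma 7(b) to every $Z_i$ and $Y_i$, and Lemma 7(a) to every $Y_i$. Lemma 6 gives $\rho_2(\widehat Z_i,Z_i)\le\sqrt{10}\,\epsilon$. Since $F_{Y_i}+\epsilon^2\le5(\widehat F_i+\epsilon^2)$, it also gives $\rho_2(Y_i,\widehat Y_i)\le\sqrt{46}\,\epsilon$.

Now use (F2) and $\rho_2(Z_i,Y_i)=0$. With probability at least $1-6he^{-\kappa}$,

$$\text{every }\lambda_i\text{ is calibrated to }F_{Y_i},\qquad\text{and}\qquad\hat\rho_2(z^*)\le10\epsilon.\tag{12}$$

#### The primal update

**Lemma 8.** *Run (6) on a closed convex set $K\subset\Omega$, from a point of $K$, with arbitrary $\phi_{t,i}\in\Phi$ and $\pi_t\in\Delta_h$. On every sample path, for all $z^\circ\in K$ with $f(z^\circ)\ge\beta$ and all numbers $\zeta_{t,i}\ge0$,*

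$$\sum_t\frac{e_t^2}2+\sum_{t,i}\pi_{t,i}Q_1\phi_{t,i}(X_{t,i})\le2+\sum_{t,i}\pi_{t,i}\Big[\phi_{t,i}\big(g_i(z^\circ,\xi_t)+\zeta_{t,i}\big)+\zeta_{t,i}^2\Big].$$

*Proof.* Fix $t$ and $i$, and drop these indices where possible. By (F3), concavity of $g$, and $s\zeta\le s^2/4+\zeta^2$,

$$\phi(X+s)-\phi(g(z^\circ,\xi_t)+\zeta)\le s\langle\nabla g(z_t,\xi_t),z^\circ-z_t\rangle+\zeta^2-\tfrac34s^2.$$

Concavity of $f$ gives $e_t^2\le e_t\langle\nabla f(z_t),z^\circ-z_t\rangle$. Average the first inequality under $\pi_t$ and add the second. The inner products combine into

$$\langle d_t,z^\circ-z_t\rangle\le2\|z_t-z^\circ\|^2-2\|z_{t+1}-z^\circ\|^2+\tfrac18\|d_t\|^2,$$

where we used that projection is nonexpansive. Finally, $\frac18\|d_t\|^2\le\frac14(e_t^2+\sum_i\pi_{t,i}s_{t,i}^2)$. Summing over $t$ proves the claim. ∎

#### The score

In the next two lemmas, a pass of length $T\ge N$ draws from a fixed law $P$. Each $\lambda_i$ is calibrated to the law of $Y_i$ under $P$, and $\rho_2$ is computed under $P$.

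**Lemma 9.** *Suppose that a fixed $z^\circ\in\Omega$ satisfies $f(z^\circ)\ge\beta$ and $\rho_2(z^\circ)\le r$. Then $\Gamma\le6\epsilon^2+2r^2$ with probability at least $1-2e^{-T\epsilon^2}$.*

*Proof.* Fix a constraint and drop its index. The function $\nu_t=w_t/(\lambda(1+W_t))$ has integral at most $1$, and $\phi_t(y)=\int\mathbf 1\{y\le\eta\}\lambda\nu_t\,d\eta$. Hence $0\le\phi_t\le1/2$. Cauchy–Schwarz and (11) give

$$\mathbb E_t\phi_t(Y_t)^2\le\int\lambda^2F_Y\nu_t\le\epsilon^2.\tag{13}$$

Pooling preserves $\int w/\lambda$. Therefore

$$1+W_{t+1}=(1+W_t)\big(1+\phi_t(X_t+s_t)-\phi_t(Y_t)\big).$$

The last factor lies in $[1/2,3/2]$, and $e^{s^2/4}\le1+s^2/3$ on $[0,1]$. It follows that

$$V_{t+1}\le V_t\big(1+Q_1\phi_t(X_t)-\phi_t(Y_t)\big).$$

Restore the index, sum over constraints and use $V_{1,i}=2$:

$$\log\sum_iV_{T+1,i}\le\log(2h)+\sum_{t,i}\pi_{t,i}\big[Q_1\phi_{t,i}(X_{t,i})-\phi_{t,i}(Y_{t,i})\big].$$

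Let $\zeta_i(\xi)\in[0,1]$ be optimal top-ups for $z^\circ$, and put $X^\circ_{t,i}=g_i(z^\circ,\xi_t)+\zeta_i(\xi_t)$. Lemma 8 yields

$$T\Gamma\le\log(2h)+2+\sum_tA_t+\sum_tS_t,$$

where

$$A_t=\sum_i\pi_{t,i}\big[\phi_{t,i}(X^\circ_{t,i})-\phi_{t,i}(Y_{t,i})\big],\qquad S_t=\sum_i\pi_{t,i}\zeta_i(\xi_t)^2.$$

Dominance gives $\mathbb E_tA_t\le0$. The square $\phi_{t,i}^2$ also belongs to $\Phi$, so dominance and (13) give $\mathbb E_t\phi_{t,i}(X^\circ_{t,i})^2\le\epsilon^2$. Since $\phi_{t,i}\ge0$, we get $\mathbb E_tA_t^2\le2\epsilon^2$. As $|A_t|\le1/2$, this implies $\mathbb E_te^{A_t}\le e^{2\epsilon^2}$. Since $S_t\in[0,1]$, we also have $\mathbb E_te^{S_t}\le e^{2r^2}$.

By (F5), with the stated probability, $\sum_tA_t\le3T\epsilon^2$ and $\sum_tS_t\le2Tr^2+T\epsilon^2$. Both $\log(2h)$ and $2$ are at most $T\epsilon^2$. ∎

**Lemma 10.** *Every pass satisfies $f(\bar z)\ge\beta-\sqrt{2\Gamma}$. With probability at least $1-2he^{-T\epsilon^2}$, it also satisfies $\rho_2(\bar z)\le60\epsilon+14\Gamma/\epsilon$.*

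*Proof.* Since $V_{T+1,i}\ge1$, we have $\frac1T\sum_te_t^2\le2\Gamma$. Concavity of $f$ gives the first claim.

Fix a constraint, drop its index and write $F=F_Y$. By (10),

$$\log(1+W_{T+1})+\tfrac14\sum_ts_t^2\le T\Gamma.\tag{14}$$

*Pooling.* One merge raises $\log w$ on the left piece and lowers it on the right piece. By Jensen's inequality, the change has nonnegative integral under $d\eta/\lambda$. The integral remains nonnegative after multiplication by any bounded nonincreasing $k\ge0$, because $k$ is at least as large on the left piece. Summing over merges and steps gives

$$\int\frac k\lambda\sum_t\log m_t\le\int\frac k\lambda\log\frac{w_{T+1}}\lambda.\tag{15}$$

*Passing to the population.* Let $G_t$ be the conditional distribution function of $X_t+s_t\in[0,1]$ given the past. Let $\bar X$ have distribution function $\bar G=\frac1T\sum_tG_t$. Checking the four possible pairs of indicator values in (9) gives

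$$\mathbb E_t\frac1{m_t}\le1-\frac{\lambda G_t}{1+\lambda}+\frac{\lambda F}{1-\lambda}.$$

Consequently, at each threshold, the variable

$$\Lambda=\exp\Big(T\lambda\Big[\frac{\bar G}{1+\lambda}-\frac F{1-\lambda}\Big]\Big)\prod_t\frac1{m_t}$$

has mean at most $1$. So $\int\Lambda\le e^{T\epsilon^2}$ with probability at least $1-e^{-T\epsilon^2}$. We work on this event. The definition of $\Lambda$ rearranges to

$$\bar G-F=\frac{2\lambda F}{1-\lambda}+\frac{1+\lambda}{T\lambda}\Big(\log\Lambda+\sum_t\log m_t\Big).$$

The first term on the right is at most $4\epsilon^2/\lambda$. Multiply by any nonincreasing $u:[0,1]\to[0,1]$, integrate, and apply (15) with $k=(1+\lambda)u$. Then use $\log x\le\log(1+x)$ and Jensen's inequality:

$$\begin{aligned}
\int u(\bar G-F)&\le\Big\|\frac u\lambda\Big\|_\infty\Big(4\epsilon^2+\frac3{2T}\Big[\log\Big(1+\int\Lambda\Big)+\log(1+W_{T+1})\Big]\Big)\\
&\le\Big\|\frac u\lambda\Big\|_\infty\Big(7\epsilon^2+\frac32\Gamma\Big)\le\Big(56\epsilon+\frac{12\Gamma}\epsilon\Big)\big\|u\sqrt{F+\epsilon^2}\big\|_\infty.
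\end{aligned}$$

The last two steps use (14) and (11). Lemma 6 gives $\rho_2(\bar X,Y)\le57\epsilon+12\Gamma/\epsilon$.

*Averaging.* For a fresh $\xi$, put $\zeta(\xi)=\frac1T\sum_ts_{\phi_t}(g(z_t,\xi))$. Concavity of $g$ and Jensen's inequality give $g(\bar z,\xi)+\zeta\succeq_2\bar X$ and $\|\zeta\|_2^2\le\frac1T\sum_t\mathbb E_ts_t^2$.

We have $e^{-x}\le1-x/2$ on $[0,1]$. By (F5) and (14), with probability at least $1-e^{-T\epsilon^2}$,

$$\frac1T\sum_t\mathbb E_ts_t^2\le\frac2T\sum_ts_t^2+2\epsilon^2\le8\Gamma+2\epsilon^2\le\Big(3\epsilon+\frac{2\Gamma}\epsilon\Big)^2.$$

Apply (F2) and take a union bound over the constraints. ∎

#### The choice of target

Let $K_\beta=\{z\in\Omega:f(z)\ge\beta\}$, and define

$$H(\beta)=\min_{K_\beta}\rho_2,\qquad\widehat H(\beta)=\min_{K_\beta}\hat\rho_2,$$

with value $+\infty$ when $K_\beta$ is empty. Both functions are nondecreasing. An empirical minimizer may overfit, so we use the pilot sample only to estimate the minimum value.

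**Lemma 11.** *For each fixed $\beta$, we have $H(\beta)^2\le6\widehat H(\beta)^2+24\epsilon^2$ with probability at least $1-2e^{-\kappa}$.*

*Proof.* We may assume that $K_\beta$ is nonempty. Lemma 1 with $\tau=3$ provides deterministic $\pi$ and $\phi_i$ such that

$$\sum_i\pi_i\big\{\mathbb EQ_3\phi_i(g_i(z,\xi))-\mathbb E\phi_i(Y_i)\big\}\ge\frac{H(\beta)^2}6-\epsilon^2\qquad(z\in K_\beta).\tag{16}$$

For the analysis only, run (6) on $K_\beta$ through the $N$ pilot samples, from a fixed point, with weights $\pi$ and dual functions $Q_1\phi_i$. Put

$$A_t=\sum_i\pi_iQ_2\phi_i(X_{t,i}),\qquad A_t'=\sum_i\pi_iQ_1\phi_i(Y_{t,i}).$$

Lemma 8 holds pathwise, so we may compare with an empirical minimizer and its optimal empirical top-ups. Dominance under $\widehat P$ then gives

$$\sum_t(A_t-A_t')\le2+N\widehat H(\beta)^2.$$

By (F4) and convexity of the exponential,

$$\mathbb E_te^{-A_t}\le\exp\Big(-\sum_i\pi_i\mathbb E_tQ_3\phi_i(X_{t,i})\Big),\qquad\mathbb E_te^{A_t'}\le\exp\Big(\sum_i\pi_i\mathbb E\phi_i(Y_i)\Big).$$

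By (F5) and (16), with probability at least $1-2e^{-\kappa}$,

$$\sum_t(A_t-A_t')\ge N\big(H(\beta)^2/6-\epsilon^2\big)-2\kappa.$$

Combine the two bounds and use $2\le\kappa=N\epsilon^2$. ∎

#### Completing the proof

Put $C_1=60+14\cdot206$ and $C_2=(6C_1^2+24)^{1/2}$.

Condition on a pilot sample satisfying (12). Apply Lemmas 9 and 10 to each bisection pass, conditionally on the earlier passes. Their total failure probability is at most $4hRe^{-T'\epsilon^2}\le4he^{-\kappa}$.

By Lemma 9 with $z^\circ=z^*$ and $r=10\epsilon$, every tested target $\beta\le f^*$ is accepted. Thus $\beta_+\ge f^*$ throughout. The final interval has length at most $\epsilon$, so $\hat\beta\ge f^*-22\epsilon$.

By Lemma 10, the last accepted pass returns a point of $K_{\hat\beta}$ with $\hat\rho_2\le C_1\epsilon$. If no pass is accepted, $z^*$ is such a point. In either case,

$$\widehat H(\hat\beta)\le C_1\epsilon.$$

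The target $\hat\beta$ belongs to a deterministic finite grid. Let $\beta^\dagger$ be the smallest grid point with $H(\beta^\dagger)>C_2\epsilon$, if there is one. Lemma 11, applied at this single point, gives $\widehat H(\beta^\dagger)>C_1\epsilon$ outside an event of unconditional probability $2e^{-\kappa}$. Monotonicity of $\widehat H$ then forces $\hat\beta<\beta^\dagger$. Whether or not $\beta^\dagger$ exists, we conclude that $H(\hat\beta)\le C_2\epsilon$.

The final pass uses fresh samples, and its rates are calibrated by (12). Outside a further event of probability $4he^{-\kappa}$, Lemma 9 gives $\Gamma\le(6+2C_2^2)\epsilon^2$, and Lemma 10 gives

$$f(\hat z)\ge f^*-C\epsilon,\qquad\rho_2(\hat z)\le C\epsilon.$$

The failure probabilities sum to at most $16he^{-\kappa}\le\delta$.

For $p\le2$ we have $\rho_p\le\rho_2$. For $p\ge2$, the bound $\zeta\le1$ in (F1) gives $\rho_p\le\rho_2^{2/p}$. Undoing the rescaling completes the proof. ∎

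### A.3 Proof for Corollary 3

**Reduction to bounded outcomes.** Let $\tilde Y$ be $Y$ clipped to $[a,b]$, and put

$$c(\xi)=(a-C_gD-g(z_1,\xi))_+,\qquad\tilde g=\min\{g+c,b\}.$$

Then $\tilde g$ is concave and $C_g$-Lipschitz in $z$, with values in $[a',b]$, where $a'=a-2C_gD$. Whenever $c>0$, we have $g+c\le a$ on all of $\Omega$. Hence, for $\eta\in[a,b]$,

$$(\eta-g)_+=(\eta-\tilde g)_++c,\qquad(\eta-Y)_+=(\eta-\tilde Y)_++(a-Y)_+.$$

The difference $F_2(\tilde g;\eta)-F_2(\tilde Y;\eta)$ is nondecreasing for $\eta\le a$ and constant for $\eta\ge b$. By (3), $\ell$ equals $f-\tilde\rho_1$ up to an additive constant, where $\tilde\rho_1(z)=\rho_1(\tilde g(z,\xi),\tilde Y)$.

**Reduction to a constraint.** Put $B'=b-a'$. Add a coordinate $y\in[0,D]$, write $\sigma=B'y/D$, and take $f(z)-\sigma$ as the objective. Toss a fair coin with each sample. On heads, the outcome and benchmark are $(\tilde g,\tilde Y)$. On tails, they are $(a'-B'+\sigma,\ a'-B')$.

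The new shortfall difference is nonpositive for $\eta<a'$. For $\eta\ge a'$, it equals $\frac12(F_2(\tilde g;\eta)-F_2(\tilde Y;\eta)-\sigma)$. The new violation (3) is therefore $\frac12(\tilde\rho_1(z)-\sigma)_+$.

Since $0\le\tilde\rho_1\le B'$, the new problem is feasible and has optimal value $\max(f-\tilde\rho_1)$. Its two scale parameters in Theorem 2 are $O(C_fD+B')$ and $O(B')$. The corollary now follows from that theorem and

$$f(\hat z)-\tilde\rho_1(\hat z)\ge f(\hat z)-\hat\sigma-(\tilde\rho_1(\hat z)-\hat\sigma)_+.\qquad∎$$

### A.4 Proof for Corollary 4

Take $B=1$, put $r=\epsilon^{-2/q}$, and drop the constraint index. Let $\tilde g=g$ when $M\le r$, and $\tilde g=r$ otherwise. Let $Y^c$ be $Y$ clipped to $[-r,r]$. Using an independent coin, let $\tilde Y=-2r$ with probability $\epsilon^2$, and $\tilde Y=Y^c$ otherwise.

We first check that an optimal $z^*$ remains feasible. The moment bound gives $\mathbb E(-r-Y)_+\le r^{1-q}=r\epsilon^2$. For $\eta\in[-r,r]$, it follows that

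$$F_2(\tilde g(z^*,\xi);\eta)\le F_2(Y;\eta)\le F_2(Y^c;\eta)+r\epsilon^2\le F_2(\tilde Y;\eta).$$

The last step holds because moving $Y^c$ to $-2r$ raises the shortfall by at least $r$. Below $-r$ the leftmost term vanishes, and above $r$ both outer terms have slope one. So $z^*$ is feasible.

Theorem 2 applies with scale $3r$. It gives the objective bound and $\rho_p(\tilde g(\hat z,\xi),\tilde Y)\le3Cr\epsilon^{2/p}$ for $p\ge2$. For $p<q$, the moment bounds also give

$$\|g(\hat z,\xi)-\tilde g(\hat z,\xi)\|_p\le2\|M\mathbf 1\{M>r\}\|_p\le2r\epsilon^{2/p},\qquad\|\tilde Y-Y\|_p\le4r\epsilon^{2/p}.$$

Since $\rho_p(U,V)\le\|U-V\|_p$, (F2) completes the proof. ∎

### A.5 Proof for Theorem 5

**The instances.** Let $\Omega=[-1,1]$. For $\alpha\in(0,1]$, put

$$\theta=\min\Big\{\frac12,\sqrt{\frac{\log(h/\delta)}{12n\alpha}}\Big\}.$$

Outside an observed event $S$ of probability $\alpha$, all outcomes and benchmarks are zero. On $S$, draw independent signs $\xi_i,\xi_i'$ and set

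$$g_i=(\xi_iz-1)/2,\qquad Y_i=(\xi_i'-1)/2.$$

In instance $(j,\sigma)\in\{1,\dots,h\}\times\{\pm1\}$, the signs $\xi_j$ and $\xi_j'$ have means $\sigma\theta$ and $\theta$. All other signs are fair. Each $g_i(\sigma,\xi)$ has the law of $Y_i$, so $z=\sigma$ is feasible.

Suppose that $\sigma z\le0$, and let $\zeta$ be a top-up for constraint $j$. Dominance at $\eta=0$ gives

$$\frac\alpha2-\mathbb E[\zeta\mathbf 1_S]\le\mathbb E(-g_j-\zeta)_+\le\frac{\alpha(1-\theta)}2.$$

By Hölder's inequality,

$$\rho_p(z)\ge\alpha^{1/p}\theta/2.\tag{17}$$

**The testing bound.** We show that $\mathbb P(\sigma\hat z\le0)>\delta$ in some instance. We use two standard inequalities (Tsybakov, 2009, Chapter 2):

$$P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')},\qquad\mathrm{TV}(P,P')\le\tfrac12\sqrt{\chi^2(P\|P')}.$$

Suppose first that $h\le1/\delta$. The Kullback–Leibler divergence between $n$ samples from instances $(1,1)$ and $(1,-1)$ is

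$$n\alpha\theta\log\frac{1+\theta}{1-\theta}\le3n\alpha\theta^2\le\tfrac12\log(1/\delta).$$

One of these instances therefore has error probability at least $\sqrt\delta/4>\delta$.

Suppose next that $h>1/\delta$, so that $h>16$ and $3n\alpha\theta^2\le\frac12\log h$. Let $P_0$ be the law of $n$ samples when all signs are fair. Choose $\sigma$ with $P_0(\sigma\hat z\le0)\ge1/2$, and let $\bar P$ be the average over $j$ of the sample laws of instances $(j,\sigma)$. Likelihood ratios for distinct $j$ are uncorrelated under $P_0$. Hence

$$\chi^2(\bar P\|P_0)=\frac{(1+\alpha(2\theta^2+\theta^4))^n-1}h\le h^{-1/2}\le\frac14.$$

Some $j$ therefore has error probability at least $1/4>\delta$.

**The choice of $\alpha$.** With $\alpha=1$, the right side of (17) is at least $\sqrt v/7$. With $\alpha=v$, it is at least $v^{1/p}/7$. This proves the bounded case.

For the heavy-tailed case, take $\alpha=v$ and multiply all outcomes and benchmarks by $v^{-1/q}$. The hypotheses of Corollary 4 hold with $M=v^{-1/q}\mathbf 1_S$ and $B=1$, and the lower bound becomes $v^{1/p-1/q}/7$. ∎
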